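# The direction of time in Gaussian time varying AR(1)–processes with local stationarity and periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian series has the same law when it is read backwards. We ask whether one trajectory of the periodic locally stationary process $X_t=a_t(t/N)X_{t-1}+\xi_t$ of Bardet and Doukhan, with Gaussian noise, reveals its direction. We prove that, whatever the coefficients, $|X_t|$ rises on average at least as often as it falls, up to a boundary term. Counting the rises finds the direction with exponentially small error as soon as $|a_s|$ depends on the season $s$. We obtain the minimax separation rate for every period $T\ge2$ and every regularity. When $|a_s|$ does not depend on $s$ and is driven by an unobserved fractional Brownian path, the direction can be recovered if and only if $H\le1/4$. For $H>1/4$, the total variation distance between the two directions has exact order $N^{-(4H-1)/(4H+2)}$.

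## 1. Introduction

Local stationarity, in the sense of [6], describes a series by the stationary processes which approximate it on short intervals. With temperature records in mind, Bardet and Doukhan [1] added a seasonal component to the dynamics:
$$X_t=a_t\Big(\frac tN\Big)X_{t-1}+\xi_t,\qquad a_{t+T}\equiv a_t,\qquad 1\le t\le N=nT. \tag{1.1}$$
They proved central limit theorems for kernel estimators of the functions $a_s$. Two features of their setting matter here. The coefficients are seasonal while the noise is identically distributed. Also, the $a_s$ may have any Hölder regularity $\rho>0$, and some of those simulated in [1] are fractional Brownian paths.

Suppose that the noise is Gaussian. *Can one tell whether a record of (1.1) has been written forwards or backwards?*

The classical theory suggests a negative answer. Stationary Gaussian series are reversible [18], and the method of [13] for orienting an ARMA series rests on non-Gaussian noise. See [2] and [3] for multivariate series and [7] for climatic data. For Gaussian time varying autoregressions, the imaginary parts of the local copula spectra, which measure irreversibility, vanish [4].

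The closest positive results come from causal inference. A Gaussian structural equation model with equal error variances is identified by its law, and can be learnt from independent replications [12]. Time varying coefficients can identify the direction between simultaneously observed variables [8]. Here there is a single trajectory, and its coefficients need never repeat. We know of no earlier treatment of this problem.

We show that the answer is governed by one quantity $R$, the quadratic variation of the squared coefficients.

- With known coefficients, the direction can be found exactly when $R\to\infty$ (Proposition 2.1).
- With unknown coefficients, period and noise variance, counting the rises of $|X_t|$ succeeds when $R\gg\sqrt N$ (Theorem 2.1).
- With known $T\ge2$ and $\rho$, the minimax threshold for $R$ is $\min\{\sqrt N,(NT^{2\rho})^{1/(4\rho+1)}\}$ (Theorem 2.2).
- Roughness alone can reveal the direction, even when $T=1$ and every approximating stationary process is reversible. For fractional coefficients the critical index is $1/2$ if the path is known and $1/4$ if it is not (Theorem 2.3).

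Several tools are borrowed. Counting signs of differences goes back to [11] and is used as a reversibility test in [14]. Antisymmetric moment statistics appear in [15]. The proof of Theorem 2.2 follows the pattern of minimax testing [9], with quadratic statistics and random signs. Interpolation followed by Gaussian integration by parts is a standard device, see [16]. A threshold $1/4$ caused by a square integrability condition also occurs for sums of fractional Brownian motions [17].

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Recovering the direction of a periodic tvAR(1) process

### 2.1. The two laws and their first properties

Write $\theta_t=a_t(t/N)$. Since $n=1$ is allowed, $\theta=(\theta_1,\dots,\theta_N)$ may be any sequence subject to the following condition, which is in force throughout.

**Assumption (G):** The $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $|\theta_t|\le\alpha$ for a fixed $\alpha\in(0,1)$.

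We observe $(X_0,\dots,X_N)$ under one of two laws, the starting value being independent of the noise:
$$\begin{aligned}
P^+_\theta&:\quad X_0\sim\mathcal N\big(0,\sigma^2/(1-\theta_1^2)\big),& X_t&=\theta_tX_{t-1}+\xi_t,\\
P^-_\theta&:\quad X_N\sim\mathcal N\big(0,\sigma^2/(1-\theta_N^2)\big),& X_{t-1}&=\theta_tX_t+\xi_t.
\end{aligned}$$
Thus $P^-_\theta$ is the law of the reversed record of the process with coefficients $\check\theta_t=\theta_{N+1-t}$. Both recursions start in equilibrium, so that no initial transient betrays the direction.

With $d_{TV}(P,Q)=\frac12\int|dP-dQ|$, the smallest average error of a rule choosing between $P$ and $Q$ is $\frac12(1-d_{TV}(P,Q))$. Set
$$d_t=\theta_{t+1}^2-\theta_t^2,\qquad R=R(\theta)=\sum_{t=1}^{N-1}d_t^2=R(\check\theta).$$
Under $P_\theta^+$, let $v_t=\operatorname{Var}(X_t)/\sigma^2$ and $\Delta_t=v_t-v_{t-1}$. The constants $c,C>0$ may change from line to line. They depend only on $\alpha$ and, where these appear, on $\rho,M,H,g$.

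**Proposition 2.1.**

1. *We have $1\le v_t\le(1-\alpha^2)^{-1}$, $\Delta_t\le\alpha^2$ and $cR\le\sum_t\Delta_t^2\le CR$.*
2. *For $\sigma=1$, the precision matrices $Q^\pm$ of $P^\pm_\theta$ are tridiagonal with spectrum in $[c,4]$, and $Q^+-Q^-=\operatorname{diag}(0,d_1,\dots,d_{N-1},0)$.*
3. *We have $1-e^{-cR}\le d_{TV}(P^+_\theta,P^-_\theta)\le(1-e^{-CR})^{1/2}$.*

### 2.2. An inequality for the number of rises

Consider the number of rises of the modulus minus the number of its falls,
$$S_N=\sum_{t=1}^N\operatorname{sign}\big(|X_t|-|X_{t-1}|\big).$$
This statistic has no tuning parameter, and it changes sign when the record is reversed.

**Theorem 2.1.** *For every sequence $\theta$, under $P_\theta^+$,*
$$\mathbb E S_N\ \ge\ \frac2\pi\big(\sqrt{v_N}-\sqrt{v_0}\big)+\frac1{2\pi}\sum_{t=1}^N\frac{(\sqrt{v_t}-\sqrt{v_{t-1}})^2}{\sqrt{v_{t-1}}}\ \ge\ cR-C. \tag{2.1}$$
*Moreover $P^+_\theta(S_N\le\mathbb ES_N-x)\le e^{-cx^2/N}$ for $x>0$, and*
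$$\max\big\{P_\theta^+(S_N\le0),\,P_\theta^-(S_N\ge0)\big\}\le2e^{-cR^2/N}. \tag{2.2}$$

For fixed $T$ and continuous functions $a_s$,
$$\frac RN\longrightarrow\frac1T\sum_{s=1}^T\int_0^1\big(a_{s+1}^2(u)-a_s^2(u)\big)^2du.$$
The error is therefore exponentially small in $N$ unless $|a_1|=\dots=|a_T|$ on $[0,1]$.

**Remark 2.1.** The constancy of the noise variance is essential. Read backwards, $P^+_\theta$ is again a Gaussian AR(1) process, but with noise variances $\sigma^2v_{t-1}/v_t$. In a model with free seasonal variances, periodicity would not identify the direction.

### 2.3. The minimax separation rate

Fix $\rho,M>0$ and let $l$ be the largest integer smaller than $\rho$.

**Assumption (H$(\rho)$):** The functions $a_s:\mathbb R\to[-\alpha,\alpha]$ have derivatives of orders $1,\dots,l$ bounded by $M$, and $a_s^{(l)}$ is $(\rho-l)$-Hölder with constant $M$.

Let $\Theta(r)$ be the set of sequences $\theta_t=a_t(t/N)$ satisfying this assumption, with $a_{t+T}\equiv a_t$ and $R(\theta)\ge r$. It is stable under $\theta\mapsto\check\theta$. Define
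$$e(r)=\inf_\varphi\ \sup_{\theta\in\Theta(r),\,\sigma>0}\max\big\{P_\theta^+(\varphi\ne+),\,P^-_\theta(\varphi\ne-)\big\},$$
where $\varphi$ runs over all decision rules and an empty supremum is $0$.

**Theorem 2.2.** *Let $r_*=\min\big\{\sqrt N,\ (NT^{2\rho})^{1/(4\rho+1)}\big\}$. For all $T\ge2$, $n\ge1$ and $z>0$,*
$$\frac12-C\sqrt z\ \le\ e(zr_*)\ \le\ \frac Cz.$$

**Remark 2.2.** We have $r_*=\sqrt N$ exactly when $T\ge N^{1-1/(4\rho)}$, and in particular whenever $\rho\le1/4$. The count of rises then attains the minimax rate without using $T$ or $\rho$. For fixed $T$ and $\rho>1/4$, the critical size of $\sqrt{R/N}$ is $n^{-2\rho/(4\rho+1)}$. This is below the estimation rate $n^{-\rho/(2\rho+1)}$ of [1], so a seasonal effect too weak to be estimated can still orient the record.

### 2.4. Fractional coefficients

We now turn to the case where $|a_s|$ does not depend on $s$.

**Assumption (F$(H)$):** $a_s(u)=\pm g(B(u))$, with a deterministic sign depending only on $s$. Here $B$ is a standard fractional Brownian motion of index $H\in(0,1)$, independent of the noise. The function $g:\mathbb R\to[-\alpha,\alpha]$ is $\mathcal C^2$ with bounded derivatives, and $gg'\ne0$ almost everywhere.

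An example is $g=0.9\tanh$. By Lemma 4.2 below, $R$ has order $N^{1-2H}$. By Proposition 2.1, an observer who knows the path finds the direction with vanishing error if and only if $H<1/2$. An observer who does not know the path must separate the mixtures $\bar P^\pm=\mathbb E_B P_\theta^\pm$, where $\sigma$ is fixed.

**Theorem 2.3.** *Let Assumption (F$(H)$) hold.*

1. *If $H\le1/4$, then $d_{TV}(\bar P^+,\bar P^-)\to1$. For $H<1/4$, the sign of $S_N$ is a consistent rule.*
2. *If $1/4<H<1$, then for all large $N$,*
$$c\,N^{-\frac{4H-1}{4H+2}}\ \le\ d_{TV}(\bar P^+,\bar P^-)\ \le\ C\,N^{-\frac{4H-1}{4H+2}}.$$

**Remark 2.3.** For $1/4<H<1/2$, the two laws are asymptotically singular given the path, yet their mixtures merge. At $H=1/4$, $R$ has order $\sqrt N$ and (2.2) does not suffice. Each dyadic range of lags then carries a bounded amount of evidence, and the proof adds up about $\log N$ of them.

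## 3. Examples and consequences for data analysis

The statements of this section are calculations from the results above. No simulation is reported.

**Two seasons.** Take $T=2$, $a_1\equiv0.9$ and $a_2\equiv0$. For $t\ge2$, $v_t$ alternates between $1$ and $1.81$. By (4.2) below, the long-run proportion of rises is
$$\frac12+\frac1{2\pi}\Big(\arctan\frac{0.81}2-\arctan\frac{0.81}{2\sqrt{1.81}}\Big)\approx0.515.$$

**The Gaussian designs simulated in [1].** There $T=2$ and $|a_1|=|a_2|$. For the two Lipschitz designs, $R=O(1/N)$, so no rule beats a coin toss by more than $O(N^{-1/2})$. The other two use paths with $H=0.8$ and $H=0.5$, divided by their maximal modulus. If this normalisation is replaced by a function $g$ as in (F$(H)$), the best advantage over a coin toss has order $N^{-11/26}$ and $N^{-1/4}$ respectively.

**A check of the model.** Theorem 2.1 gives $P_\theta^+(S_N\le-C-x\sqrt N)\le e^{-cx^2}$ for every $\theta$. In a record of known direction, a large excess of falls thus contradicts the Gaussian model (1.1) for all periods and all coefficient functions at once.

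## 4. Proofs

We take $\sigma=1$. This is no restriction, since total variation and the rules used for Theorems 2.1 and 2.2 are scale invariant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $\mathbb L^p$ norm.

*Proof of Proposition 2.1.*

**1.** The bounds on $v_t$ follow from $v_t=1+\theta_t^2v_{t-1}$. They give $\Delta_t=1-(1-\theta_t^2)v_{t-1}\le\theta_t^2$. Moreover
$$\Delta_1=0,\qquad\Delta_{t+1}=\theta_t^2\Delta_t+d_tv_t. \tag{4.1}$$
The triangle inequality yields $\sqrt R/2\le|\Delta|\le(1-\alpha^2)^{-2}\sqrt R$.

**2.** The form $x^\top Q^+x=(1-\theta_1^2)x_0^2+\sum_t(x_t-\theta_tx_{t-1})^2$ lies between $(1-\alpha^2)(1-\alpha)^2|x|^2$ and $4|x|^2$, and likewise for $Q^-$. Both matrices have entry $-\theta_t$ at $(t-1,t)$ and entry $1$ at $(0,0)$ and $(N,N)$. Their other diagonal entries are $1+\theta_{t+1}^2$ and $1+\theta_t^2$ respectively.

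**3.** The eigenvalues $\ell_i$ of $(Q^-)^{-1/2}Q^+(Q^-)^{-1/2}$ lie in $[c,C]$, and $\sum(\ell_i-1)^2$ is comparable to $\|Q^+-Q^-\|_F^2=R$. Hence the Hellinger affinity $\mathcal A=\prod_i\big(2\sqrt{\ell_i}/(1+\ell_i)\big)^{1/2}$ lies between $e^{-CR}$ and $e^{-cR}$. We conclude with $1-\mathcal A\le d_{TV}\le\sqrt{1-\mathcal A^2}$. ∎

Two technical lemmas will be needed.

**Lemma 4.1.** *Let $(X_0,\dots,X_N)$ be centred Gaussian, with a tridiagonal precision matrix whose spectrum lies in $[c,4]$, and put $X_{-1}=0$. Let $F_t,F'_t$ be centred functions of $(X_{t-1},X_t)$ with sixth moments at most $C$. There is $\beta<1$, depending only on $c$, such that for all deterministic vectors $w$ and matrices $W$,*
$$|\mathbb EF_tF'_j|\le C\beta^{|t-j|},\qquad\mathbb E\Big(\sum_tw_tF_t\Big)^2\le C|w|^2,\qquad\operatorname{Var}\Big(\sum_{t,j}W_{tj}F_tF_j'\Big)\le C\|W\|_F^2.$$

*Proof.* The sequence is Markov. The spectral bounds give $|\operatorname{corr}(X_{t-1},X_t)|\le\beta<1$, hence $|\operatorname{corr}(X_t,X_{t+k})|\le\beta^k$. The maximal correlation of a Gaussian pair is the modulus of its correlation (Gebelein's theorem, see [10]). By the Markov property, square integrable functions of $(X_i)_{i\le t}$ and of $(X_i)_{i\ge t+k}$ therefore have correlation at most $\beta^k$. This gives the first two bounds.

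Next, $\operatorname{Cov}(F_tF'_j,F_{t'}F'_{j'})$ is the sum of two products of covariances and a fourth cumulant. Let $D$ be the diameter of $\{t,j,t',j'\}$, and split these indices at their largest gap, which is at least $D/3$. Every moment in the cumulant factorises across the gap up to $C\beta^{D/3}$. Since the cumulant of two independent groups vanishes, ours is at most $C\beta^{D/3}$ in modulus. The covariance is thus bounded by
$$C\beta^{(|t-t'|+|j-j'|)/6}+C\beta^{|t-j'|+|j-t'|}.$$
This symmetric kernel has bounded row sums, which proves the third bound. ∎

**Lemma 4.2.** *Put $b_t=B(t/N)$. Let $f$ be $\mathcal C^2$ with bounded derivatives, let $1\le j=o(N)$, and let $I\subset\{0,\dots,N-j\}$ be an interval with $\#I/N\to1$. Then, in every $\mathbb L^p$ with $p<\infty$,*
$$\frac1{N(j/N)^{2H}}\sum_{t\in I}\big(f(b_{t+j})-f(b_t)\big)^2\longrightarrow\int_0^1f'(B(u))^2du.$$
*The limit is almost surely positive if $f'\neq0$ almost everywhere.*

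*Proof.* Let $\chi_t=(N/j)^H(b_{t+j}-b_t)$. By Taylor's formula, the left side equals $N^{-1}\sum_{t\in I}f'(b_t)^2\chi_t^2+O((j/N)^H)$ in $\mathbb L^p$. The $\chi_t$ are standard normal, with correlations $O((j/|t-t'|)^{2-2H})$. So the average of $\chi_t^2$ over an interval of length $\varepsilon N$ tends to $1$ in $\mathbb L^2$. Freezing the continuous weight $f'(B)^2$ on such intervals and letting $\varepsilon\to0$ gives convergence in probability. All moments are bounded, so convergence holds in $\mathbb L^p$. Positivity follows from Fubini's theorem, because $B(u)$ has a density for $u>0$. ∎

*Proof of Theorem 2.1.* Put
$$A_t=X_t^2-X_{t-1}^2=(X_t-X_{t-1})(X_t+X_{t-1}).$$
The covariance matrix of $(X_{t-1},X_t)$ has determinant $v_{t-1}$. Hence the two Gaussian factors of $A_t$ have covariance $\Delta_t$, and the product of their variances is $4v_{t-1}+\Delta_t^2$. Sheppard's formula $\mathbb E\operatorname{sign}(YY')=\frac2\pi\arcsin\operatorname{corr}(Y,Y')$, for a centred Gaussian pair, gives
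$$\mathbb E\operatorname{sign}(A_t)=\frac2\pi\arctan\frac{\Delta_t}{2\sqrt{v_{t-1}}}. \tag{4.2}$$
For later use, the same description gives
$$\mathbb EA_t^2=4v_{t-1}+3\Delta_t^2,\qquad\mathbb E\log|A_t|=\tfrac12\log(4v_{t-1}+\Delta_t^2)+2\,\mathbb E\log|\xi_1|. \tag{4.3}$$

Let $y=\sqrt{v_{t-1}}\ge1$, $\delta=\sqrt{v_t}-y$ and $w=\Delta_t/(2y)=\delta+\delta^2/(2y)$. We claim that
$$\arctan w\ge\delta+\frac{\delta^2}{4y}.$$
If $\delta\le0$, then $w\le0$ and $\arctan w\ge w$. If $\delta>0$, then $\Delta_t\le1$ gives $w\le1/(2y)$ and $\sqrt{v_t}\le\sqrt2\,y$. So $w=\delta(\sqrt{v_t}+y)/(2y)\le\delta(1+\sqrt2)/2$, and $w^2\le\frac32\delta^2$. Hence $w^3/3\le\delta^2/(4y)$, and the claim follows from $\arctan w\ge w-w^3/3$.

On summing over $t$, the terms $\delta$ telescope. With Proposition 2.1 this proves (2.1).

For the deviation bound we use Theorem 1 of [5]. It states that if jointly Gaussian centred vectors $Y_i$ have a joint covariance matrix at most $p$ times its block diagonal part, then $\mathbb E\prod f_i(Y_i)\le\prod\|f_i(Y_i)\|_p$ for nonnegative measurable $f_i$. By Proposition 2.1, it applies with $p=C$ to the pairs $(X_{t-1},X_t)$ with $t$ even, and to those with $t$ odd. Hoeffding's lemma and the Cauchy–Schwarz inequality give $\mathbb Ee^{\lambda(S_N-\mathbb ES_N)}\le e^{C\lambda^2N}$ for real $\lambda$, whence the deviation bound.

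Combined with (2.1), this proves (2.2) under $P^+_\theta$ when $R$ exceeds a constant. For smaller $R$, (2.2) is trivial once $c$ is small. The bound under $P^-_\theta$ follows by reversal. ∎

*Proof of Theorem 2.2.* Note that $T\le r_*^2\le N$.

**1/ Upper bound.** Let $p=\lfloor\rho\rfloor+1$ and $m=\lfloor N/(4pr_*^2)\rfloor$. If $m=0$, then $r_*\ge c\sqrt N$ and (2.2) suffices. Assume $m\ge1$. Then $r_*<\sqrt N$, so that $\rho>1/4$ and $r_*^{4\rho+1}=NT^{2\rho}$. It follows that
$$N/m\le Cr_*^2,\qquad N(mT/N)^{2\rho}\le r_*,\qquad cN^{\frac{4\rho-1}{4\rho+1}}\le mT\le\frac N{4p}. \tag{4.4}$$

**a. The statistic.** For $x\in\mathbb R^N$ and $1\le t\le N-ph$, put $(\nabla_hx)_t=\sum_{i=0}^p(-1)^i\binom pix_{t+ih}$. Define
$$G=\frac1m\sum_{k=m}^{2m-1}\nabla_{kT}^\top\nabla_{kT},\qquad\omega_t=G_{tt},\qquad W=G-\operatorname{diag}(\omega).$$
Here $\omega_t$ is the average over $k$ of $\sum_i\binom pi^2\mathbf 1\{1\le t-ikT\le N-pkT\}$. Since $2pkT\le N$, one of the terms $i=0$ and $i=p$ is present. Thus $1\le\omega_t\le C$ and $\sum_t|\omega_{t+1}-\omega_t|\le C$.

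The matrix $W$ is symmetric. Its entries are $O(1/m)$ and vanish when $|t-j|<mT$, and its absolute row sums are bounded. In particular $\|W\|_F^2\le CN/m\le Cr_*^2$.

Let $U_t=\log|A_t|$. Our rule is the sign of
$$Z=\sum_{t,j}W_{tj}A_t\big(U_j-\log|X_0X_N|\big).$$
This statistic is homogeneous of degree two and changes sign under reversal, so we only need to work under $P^+_\theta$. As $G$ annihilates constants,
$$Z=A^\top WU+\log|X_0X_N|\sum_t\omega_tA_t.$$
Summation by parts shows that the last term is bounded in $\mathbb L^2$.

**b. The signal.** We have $\mathbb EA_t=\Delta_t$. By (4.3), for a numerical constant $\kappa$ and $\Phi(v)=\frac12(v\log v-v)+\kappa v$,
$$\nu_t:=\mathbb EU_t=\Phi'(v_{t-1})+\frac12\log\Big(1+\frac{\Delta_t^2}{4v_{t-1}}\Big).$$
Since $\Phi''(v)=1/(2v)$ and $v_t\le2v_{t-1}$,
$$\Phi'(v_{t-1})\Delta_t\le\Phi(v_t)-\Phi(v_{t-1})-\frac{\Delta_t^2}{8v_{t-1}}.$$
Since $\Delta_t\le\alpha^2$, the product of $\Delta_t$ with the second term of $\nu_t$ is at most $\alpha^2\Delta_t^2/(8v_{t-1})$. Hence $\Delta_t\nu_t\le\Phi(v_t)-\Phi(v_{t-1})-c\Delta_t^2$, and summation by parts gives
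$$-\sum_t\omega_t\Delta_t\nu_t\ge cR-C.$$

For $t\equiv s$ modulo $T$, we have $v_t=\tilde v_s(t/N)+O(\alpha^{2t})$, where
$$\tilde v_s(u)=\sum_{k\ge0}\ \prod_{0\le i<k}a_{s-i}^2(u-i/N).$$
The $k$-th term has Hölder norm of order $\rho$ at most $C(k+1)^p\alpha^{2k}$, so $\tilde v_s$ has bounded Hölder norm. Both $\Delta_t$ and $\nu_t$ are smooth functions of $(v_{t-1},v_t)$, and $\nabla_{kT}$ acts within a season. For $k<2m$, (4.4) therefore gives
$$|\nabla_{kT}\Delta|^2+|\nabla_{kT}\nu|^2\le C+CN(mT/N)^{2\rho}\le Cr_*.$$
Thus $|\Delta^\top G\nu|\le Cr_*$ and $|G\nu|^2\le Cr_*$, and we obtain
$$\Delta^\top W\nu\ge cR-Cr_*.$$

**c. The fluctuations.** With $\bar A=A-\Delta$ and $\bar U=U-\nu$,
$$A^\top WU-\Delta^\top W\nu=\Delta^\top W\bar U+\bar A^\top G\nu-\sum_t\omega_t\nu_t\bar A_t+\bar A^\top W\bar U.$$
By Lemma 4.1, the first two terms have second moments at most $CR$ and $Cr_*$. After summation by parts, the third is a linear form in the $X_t^2-v_t$ whose squared coefficients sum to at most $C(1+R)$. The fourth has variance at most $Cr_*^2$, and its mean is $O(N\beta^{mT})=O(1)$ by (4.4). Altogether,
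$$\mathbb E(Z-\Delta^\top W\nu)^2\le C(R+r_*^2).$$
If $R\ge zr_*$ and $z$ exceeds a constant, Chebyshev's inequality gives $P_\theta^+(Z\le0)\le C/z$. For smaller $z$ the bound is trivial.

**2/ Lower bound.** We may assume that $z$ is small. Now let
$$m=\lfloor N/r_*^2\rfloor\in[1,n],\qquad J=\lfloor n/m\rfloor,\qquad\varepsilon^2=72\,\alpha^{-2}zr_*/N.$$
Fix a smooth $\phi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For odd $s\in\{1,\dots,T\}$ take $a_s\equiv\alpha/2$. For even $s$ take
$$a_s(u)=\frac\alpha2+\varepsilon\sum_{j=0}^{J-1}\eta_{s,j}\,\phi\Big(\frac{nu-s/T+1/2}m-j\Big),$$
with independent uniform signs $\eta_{s,j}$. We have $\varepsilon^2(n/m)^{2\rho}\le Czr_*^{4\rho+1}/(NT^{2\rho})\le Cz$. So, for small $z$, Assumption (H$(\rho)$) holds and $\varepsilon\le\alpha/4$.

Write $\theta_t=\alpha/2+h_t$. At least $\lfloor T/2\rfloor Jm/3\ge N/18$ indices satisfy $|h_t|=\varepsilon$ and $h_{t-1}=0$. Each contributes at least $\alpha^2\varepsilon^2/4$ to $R$. Hence $\theta\in\Theta(zr_*)$ for every choice of signs.

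Let $P_0$ be the stationary law with constant coefficient $\alpha/2$, and let $\mathcal L_h=dP^+_{\alpha/2+h}/dP_0$. Note that $h_1=0$. For an independent copy $h'$ of $h$,
$$\mathcal L_h\mathcal L_{h'}=\mathcal L_{h+h'}\exp\Big(\sum_th_th'_tX_{t-1}^2\Big).$$
For small $\varepsilon$, the formula for the Laplace transform of a Gaussian quadratic form yields
$$\int\mathcal L_h\mathcal L_{h'}\,dP_0\le e^{F+CN\varepsilon^4},\qquad F=\sum_th_th_t'\,v_{t-1},$$
where $v$ is computed with the coefficients $\alpha/2+h+h'$. The recursion for $v$ gives $|\partial v_t/\partial\theta_i|\le C\alpha^{t-i}$ for $i\le t$, and $\sum_{i,i'}|\partial^2v_t/\partial\theta_i\partial\theta_{i'}|\le C$.

Changing one sign therefore changes $F$ by at most $Cm\varepsilon^2$. Averaging $h_th'_tv_{t-1}$ over the two signs which occur in $h_th'_t$ produces $O(\varepsilon^2)$ times a mixed second difference of $v_{t-1}$, which is itself $O(\varepsilon^2)$. So $|\mathbb EF|\le CN\varepsilon^4$. The bounded differences inequality now gives
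$$\int(\mathbb E_\eta\mathcal L_h)^2dP_0\le\exp\big(CN\varepsilon^4+CTJm^2\varepsilon^4\big)\le e^{Cz^2}.$$
Thus $d_{TV}(\mathbb E_\eta P_\theta^+,P_0)\le Cz$.

Since $P_0$ is reversible, the same argument applies to $P^-_\theta$ once the law of $X_N$ is replaced by its law under $P_0$. This replacement costs $O(\varepsilon)=O(\sqrt z)$ in total variation. The two mixtures are therefore within $C\sqrt z$ of each other, which proves the lower bound. ∎

For the last theorem we introduce one statistic for each range of lags. Let
$$D_t=A_t^2-2(X_t^2+X_{t-1}^2),\qquad Z_L=\sum_{t=2L+1}^{N-2L}D_t\sum_{k=L}^{2L-1}\big(X_{t-1-k}^2-X_{t+k}^2\big).$$
The statistic $Z_L$ changes sign under reversal. Split each $D_t$ and each $X_j^2$ into its conditional mean given $B$ and a centred part. This gives
$$Z_L=\mu_L+\Lambda_L+\Xi_L,$$
where the three terms contain respectively zero, one and two centred factors. Put $\gamma=1/(1-g^2)$ and $\mathcal I=\int_0^1\gamma'(B(u))^2du$, which is almost surely positive.

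**Lemma 4.3.** *Let Assumption (F$(H)$) hold. Let $L=L_N$ satisfy $N^{1/8}\le L=o(N)$ and $L^{1-H}=o(N^H)$. Under $\bar P^\pm$,*
$$\frac{\mu_L}{N(L/N)^{2H}}\longrightarrow\pm2(4^H-1)\,\mathcal I\quad\text{in }\mathbb L^4.$$
*Moreover $\mathbb E\Lambda_L=0$, $\ \|\Lambda_L\|_4\le C\sqrt N\,L(L/N)^H$, $\ |\mathbb E(\Xi_L\mid B)|\le C/N$ and $\|\Xi_L\|_4\le C\sqrt{NL}$.*

*Proof.* We work under $\bar P^+$, and the symbols $O(\cdot)$ refer to any fixed $\mathbb L^p$ norm. By (4.1), $\Delta_t=O(N^{-H})$. The identity $(1-\theta_t^2)v_t=1-\theta_t^2\Delta_t$ and $v_0=v_1$ then give
$$v_t=\gamma(b_t)+O(N^{-H}),\qquad v_{t+j}-v_t=O\big((j/N)^H\big). \tag{4.5}$$
By (4.3), $\mathbb E(D_t\mid B)=3\Delta_t^2-2\Delta_t$. Hence
$$\mu_L=\sum_{t,k}(2\Delta_t-3\Delta_t^2)(v_{t+k}-v_{t-1-k}).$$
The part containing $\Delta_t^2$ is $O(N^{1-2H}L(L/N)^H)$. Its ratio to $N(L/N)^{2H}$ is $O(L^{1-H}N^{-H})$, which tends to $0$.

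For the other part, use
$$2\Delta_t(v_{t+k}-v_{t-1-k})=(v_{t+k}-v_{t-1})^2-(v_{t+k}-v_t)^2+(v_t-v_{t-1-k})^2-(v_{t-1}-v_{t-1-k})^2,$$
and put
$$\mathcal V(j)=\sum_{t=2L+1}^{N-2L}\big[(v_{t+j}-v_t)^2+(v_t-v_{t-j})^2\big].$$
The sum of the identity over $t$ is $\mathcal V(k+1)-\mathcal V(k)$, up to four squared increments of lag at most $2L$. Summing over $k$ gives $\mathcal V(2L)-\mathcal V(L)+O(L(L/N)^{2H})$. By (4.5) and Lemma 4.2, $\mathcal V(j)/(N(j/N)^{2H})\to2\mathcal I$ for $j=L$ and $j=2L$. This proves the limit.

Given $B$, $\Lambda_L$ is a linear form in the centred $D_t$ and $X_j^2$, with coefficients $O(L(L/N)^H)$. The term $\Xi_L$ is a bilinear form with at most $2NL$ coefficients $\pm1$, all at lags at least $L\ge N^{1/8}$. Lemma 4.1 bounds the conditional means and second moments. To pass to fourth moments we apply, conditionally on $B$, Gaussian hypercontractivity [10]: $\|Y\|_4\le C\|Y\|_2$ for every polynomial $Y$ of degree at most six in a Gaussian vector.

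Under $\bar P^-$, apply the same argument to the reversed record. Then (4.5) holds with $b_{N-t}$ in place of $b_t$, and Lemma 4.2 gives the same limit $\mathcal I$. ∎

*Proof of Theorem 2.3.* Put $q=g^2$, so that $d_t=q(b_{t+1})-q(b_t)$.

**a. Case $H<1/4$.** Lemma 4.2 with $f=q$ and $j=1$ shows that $R/\sqrt N\to\infty$ in probability. It remains to integrate (2.2) with respect to $B$.

**b. Case $H=1/4$.** Let $Z^*=\sum_LL^{-1/2}Z_L$, where $L$ runs over the powers of $2$ in $[N^{1/8},N^{1/4}]$. Their number $\ell$ has order $\log N$.

Lemma 4.3 applies to every sequence in this range, hence uniformly in $L$. It gives
$$L^{-1/2}\mu_L=\big(\pm2(\sqrt2-1)\mathcal I+o(1)\big)\sqrt N,\qquad\|L^{-1/2}\Lambda_L\|_4\le CN^{1/4}L^{3/4}=o(\sqrt N).$$
The ranges of lags are disjoint, so $\sum_LL^{-1/2}\Xi_L$ is a single bilinear form whose matrix has squared Frobenius norm at most $2N\ell$. By Lemma 4.1, its $\mathbb L^2$ norm is $O(\sqrt{N\ell})$. Therefore
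$$\frac{Z^*}{\ell\sqrt N}\longrightarrow\pm2(\sqrt2-1)\,\mathcal I\qquad\text{in probability under }\bar P^\pm,$$
and the sign of $Z^*$ is a consistent rule.

**c. Case $H>1/4$, upper bound.** Put $\tau=N^{-(4H-1)/(4H+2)}$ and let $\bar p^\pm$ be the densities of $\bar P^\pm$. We prove the stronger bound
$$\int\big(\sqrt{\bar p^+}-\sqrt{\bar p^-}\big)^2dx\le C\tau^2. \tag{4.6}$$
For $\lambda\in[0,1]$, let $p_\lambda(x\mid b)$ be the centred Gaussian density with precision matrix $\lambda Q^++(1-\lambda)Q^-$. Lemma 4.1 applies to it. Denote its covariance matrix by $\Sigma$, and set $\bar p_\lambda=\mathbb E_Bp_\lambda$. By Proposition 2.1,
$$\partial_\lambda\bar p_\lambda=-\frac12\,\mathbb E_B\Big[p_\lambda\sum_{t=1}^{N-1}d_tY_t\Big],\qquad Y_t=x_t^2-\Sigma_{tt}. \tag{4.7}$$
A direct bound on this sum would only give the threshold $1/2$. We shall integrate by parts in the high frequencies of $B$.

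Let $\Omega=N^{1/(2H+1)}$. Splitting the spectral representation of $B$ at frequency $\Omega$ gives
$$B(u)=B^0(u)+V(u)-V(0),$$
with $B^0$ and $V$ independent. The process $V$ is stationary with spectral density $c_H|y|^{-1-2H}\mathbf 1\{|y|>\Omega\}$. An increment of $B^0$ over a step $1/N$ has variance at most $C\Omega^{2-2H}N^{-2}$. With $\zeta_t=V(\frac{t+1}N)-V(\frac tN)$, Taylor's formula gives
$$d_t=q'(b_t)\zeta_t+e_t,\qquad\sum_t\mathbb Ee_t^2\le C\Big(\frac{\Omega^{2-2H}}N+N^{1-4H}\Big)\le C\tau^2. \tag{4.8}$$

Let $K$ be the covariance function of $V$, and put $\kappa_i=K(\frac{i+1}N)-K(\frac iN)$. Then $\Gamma_{tj}:=\operatorname{Cov}(\zeta_t,b_j)=\kappa_{t-j}-\kappa_t$. Because $H>1/4$, $K$ has a square integrable derivative. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\|\Gamma\|_F^2\le4N\sum_{i\in\mathbb Z}\kappa_i^2\le4\int_{\mathbb R}K'(u)^2du=C\int_\Omega^\infty y^{-4H}dy=C\tau^2. \tag{4.9}$$

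Let $Y'_j=\partial_{b_j}\log p_\lambda$. The variable $b_j$ enters the precision matrix only through the block with indices $j-1,j$. So $Y_j'$ is a centred quadratic polynomial in $(x_{j-1},x_j)$ with bounded coefficients. Differentiating $\Sigma_{tt}=\int x_t^2p_\lambda\,dx$ shows that $\partial_{b_j}Y_t=-\mathbb E(Y_tY_j'\mid B)$.

For fixed $x$, the function $f(b)=q'(b_t)Y_tp_\lambda$ is $\mathcal C^1$ with bounded derivatives. Gaussian integration by parts gives $\mathbb E[\zeta_tf(b)]=\sum_j\Gamma_{tj}\mathbb E[\partial_{b_j}f(b)]$. Thus (4.7) becomes $\partial_\lambda\bar p_\lambda=-\frac12\mathbb E_B[p_\lambda\Psi]$, where
$$\Psi=\sum_t\big(e_t+\Gamma_{tt}q''(b_t)\big)Y_t+\sum_{t,j}\Gamma_{tj}\,q'(b_t)\big(Y_tY'_j-\mathbb E(Y_tY_j'\mid B)\big).$$
Apply Lemma 4.1 conditionally on $(B^0,V)$, and then (4.8) and (4.9). With the Cauchy–Schwarz inequality, we obtain
$$\int\frac{(\partial_\lambda\bar p_\lambda)^2}{\bar p_\lambda}\,dx\le\frac14\,\mathbb E_B\int\Psi^2p_\lambda\,dx\le C\tau^2$$
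uniformly in $\lambda$. Integrating $\partial_\lambda\sqrt{\bar p_\lambda}$ over $[0,1]$ proves (4.6), and hence $d_{TV}(\bar P^+,\bar P^-)\le C\tau$.

**d. Case $H>1/4$, lower bound.** Take $L=\lfloor N^{2H/(2H+1)}\rfloor$, so that $(L/N)^{2H}\sim1/L$. Lemma 4.3 applies, because
$$L^{1-H}N^{-H}\le N^{H(1-4H)/(2H+1)}\to0.$$
Put $Y=Z_L/\sqrt{NL}$. Since $\sqrt N\,L^{-3/2}\sim\tau$, the lemma gives, for large $N$,
$$\int Y(\bar p^+-\bar p^-)\,dx\ge c\tau,\qquad\int Y^4(\bar p^++\bar p^-)\,dx\le C.$$
By (4.6) and the Cauchy–Schwarz inequality, the second bound implies $\int Y^2|\bar p^+-\bar p^-|\,dx\le C\tau$. A last use of that inequality gives
$$c^2\tau^2\le\int|\bar p^+-\bar p^-|\,dx\cdot\int Y^2|\bar p^+-\bar p^-|\,dx\le C\tau\,d_{TV}(\bar P^+,\bar P^-),$$
which is the required lower bound. ∎
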